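# How Many Trajectories per Demonstrator Does Reward Calibration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inverse reinforcement learning (IRL) calibrates a ball of rewards so that the next demonstrator's reward lies in it with prescribed probability. The existing analysis observes each demonstrator's entire policy. We determine what it costs to observe sampled trajectories instead. Take a known finite MDP with $d$ linear reward features and $N$ demonstrators, each optimal for its own reward. We ask for a valid radius no larger than the one full policies would give if regret up to $\varepsilon$ were tolerated. Regret is measured relative to the largest value span at any state, and the quantile level has a fixed slack. For $d\ge3$, small $\varepsilon$, and $N$ above a constant, the worst-case number of trajectories per demonstrator is
$$\frac{d}{\sqrt\varepsilon}+\frac{d^2}{\varepsilon\,(d+\log N)}$$
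up to a factor $O(\log^2 d)$. It does not depend on the horizon or on the numbers of states and actions. Thus an exponentially large population can be calibrated from too few trajectories to locate any member's reward cone, while a subexponential one gives no such saving. The upper bound uses signed weights and a Jackson-type approximation theorem for arbitrary convex bodies. Below the lower bound, which uses demonstrators with tied actions, valid rules return a vacuous radius with constant probability. The results are statistical; we give no polynomial-time algorithm.

## 1 Introduction

A policy determines its reward only up to a cone, so a reward set calibrated on behavior has to account for whole cones. The paper we start from [Source] makes this precise by adapting conformal inverse optimization [Lin et al., 2024] to IRL. It measures rewards by the span of policy values they induce. It then shows that ranking demonstrators by the farthest point of their cones gives a ball that contains a new demonstrator's reward with the target probability. Robust optimization over that ball is safe, and it can certify an improvement only if the radius is below 1.

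All of this takes exact policies as input, and finite trajectories are left open. Yet data consist of a few episodes from each of many people, and one action at an unvisited state can change a cone completely. We ask how many episodes per person are needed, and how far recruiting more people can replace observing each one for longer. With regret tolerance $\varepsilon$, the answer up to logarithms of $d$ is
$$m^\star:=\frac{d}{\sqrt\varepsilon}+\frac{d^2}{\varepsilon\,(d+\log N)}. \tag{1}$$

**Table 1:** Worst-case trajectories per demonstrator, under the conditions of Theorems 1 and 2, with tolerance in statewise span units. Factors of $\log d$ are suppressed.

| Population size | Necessary and sufficient | Method |
|---|---|---|
| $\log N\lesssim d$ | $d/\varepsilon$ | estimate each cone (§4.1) |
| $d\lesssim\log N\lesssim d/\sqrt\varepsilon$ | $d^2/(\varepsilon\log N)$ | signed weights (§4.2) |
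| $\log N\gtrsim d/\sqrt\varepsilon$ | $d/\sqrt\varepsilon$ | signed weights (§4.2) |

**One cone costs $d/\varepsilon$.** Averaging features estimates regrets to accuracy $\varepsilon$ at a cost proportional to $1/\varepsilon^2$. Summing optimality gaps along a trajectory does better, because its noise vanishes on the cone we are looking for. It locates the cone from $O(d/\varepsilon)$ trajectories at any horizon.

**A quantile can cost less.** Calibration needs only the distribution of the cones. We replace each demonstrator by a random behavior with a positive or negative weight. A single such estimate is unreliable. In expectation, however, it is a nonnegative measure concentrated near the true behavior, and this holds with only about $d/\sqrt\varepsilon$ trajectories. The population averages out the weights, and their variance produces the second term of (1).

**Neither term can be lowered.** We construct two populations whose data are indistinguishable below a constant multiple of (1). Full policies certify radius $1/2$ for the first. Most rewards in the second are at distance at least 1 from the center.

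## 2 Related work

The span geometry, the farthest-point score and the robust program come from [Source]. Relaxing a feasible reward set by regret follows Lazzati et al. [2024]. For one demonstrator, feature matching costs order $1/\varepsilon^2$ trajectories [Abbeel and Ng, 2004]. Rates of order $1/\varepsilon$ are known for one-shot decisions [Joshi et al., 2025, Dewasurendra, 2026, Fatemi et al., 2026] and for the KL risk of entropy-regularized IRL [Schlaginhaufen and Kamgarpour, 2026]. Proposition 3 is a uniform estimate of this kind for unregularized stochastic MDPs. These works do not trade population size against data per person.

The closest results to (1) concern populations of coins. Tian et al. [2017] and Vinayak et al. [2019] recover a distribution of biases from $m$ tosses of each of $N$ coins, at Wasserstein scale $\max\{1/m,\,1/\sqrt{m\log N}\}$. Equation (1) has this form at $d=1$, with $\sqrt\varepsilon$ as the scale. We obtain the dependence on dimension for an arbitrary polytope of behaviors, including the finer resolution at its boundary that cones require. Li et al. [2015] learn mixtures of discrete distributions from several samples per source. Yang et al. [2013] identify priors over VC classes from boundedly many labels per task, and Ge et al. [2026] recover moments of a voter population from few comparisons per voter.

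Several tools are borrowed. Up to normalization, our distance between behaviors is the one used in approximation theory by Dubiner [1995] and Dai and Prymak [2024]. The Fourier step imitates the quantum gradient algorithm of Jordan [2005], applied to mean estimation by Cornelissen et al. [2022]. We read its outcome probabilities as polynomials, following Beals et al. [2001], and use bounded local approximations like those of Gilyén et al. [2019]. The rate $d/\sqrt\varepsilon$ also appears in quantum PAC learning [Salmon et al., 2024], but our data and estimators are classical. The lower bound combines moment matching, as in Wu and Yang [2019], with bounded indistinguishability [Bogdanov et al., 2016].

## 3 Setup

We are given a finite MDP $(S,A,P,\rho_0,\beta,\phi)$ with discount $\beta<1$, rewards $r_\theta=\langle\theta,\phi\rangle$ for $\theta\in\mathbb R^d$, and no unreachable states. A *trajectory* is a run that is stopped after each step with probability $1-\beta$. Policies may be randomized and history dependent.

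The *behavior* of $\pi$ is its expected feature sum $x(\pi)$, so its discounted value is $\langle\theta,x(\pi)\rangle$. Behaviors form a polytope $X$. Regret and span are
$$L_\theta(x):=\max_{y\in X}\langle\theta,y-x\rangle,\qquad \|\theta\|_D:=\max_{x,y\in X}\langle\theta,y-x\rangle .$$
Directions of span zero affect neither quantity. We project them out, so that $\|\cdot\|_D$ is a norm, and write $\theta^\circ=\theta/\|\theta\|_D$. Let $\|\theta\|_{D,s}$ be the span when the MDP starts at $s$, and put $\|\theta\|_S:=\max_s\|\theta\|_{D,s}$.

Tolerance is measured in a norm $\|\cdot\|$, the *unit*, which satisfies for some $\kappa\ge1$
$$\|\theta\|_D\le\|\theta\|,\qquad \|\theta\|_S\le\kappa\|\theta\|. \tag{2}$$
The statewise span $\|\cdot\|_S$ is a unit with $\kappa=1$ in every MDP, since $\|\theta\|_D=\sum_s\rho_0(s)\|\theta\|_{D,s}$. The span $\|\cdot\|_D$ is a unit with an MDP-dependent $\kappa$.

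Fix a center $\bar\theta\neq0$, for instance one fitted on separate data. The relaxed cone and its farthest-point score are
$$K_\varepsilon(x):=\{\theta\ne0: L_\theta(x)\le\varepsilon\|\theta\|\},\qquad s_\varepsilon(x):=\sup_{\theta\in K_\varepsilon(x)}\|\theta^\circ-\bar\theta^\circ\|_D,$$
with $\sup\emptyset=0$. For a deterministic policy that visits every state, $s_0$ is the score $s_{\max}$ of [Source].

**Assumption 1 (Sampled population).** The pairs $(\theta_k,\pi_k)$, $k=1,\dots,N$, and $(\theta_{\rm new},\pi_{\rm new})$ are i.i.d., with $\theta_k\in K_{\varepsilon/9}(x(\pi_k))$. For each $k\le N$ we observe $m$ independent trajectories of $\pi_k$.

This includes exactly optimal demonstrators with nonnull rewards and arbitrary tie-breaking. No bound on cone width is assumed. Fix $\gamma\in[1/2,1)$ and $\alpha\in(0,1/10]$ with $\gamma+\alpha\le1$. Let $q_{\gamma+\alpha}$ be the population $(\gamma+\alpha)$-quantile of $s_\varepsilon(x(\pi))$.

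**Definition 1.** A possibly randomized rule that maps the data to a radius $\hat R$ is *valid* and *$\varepsilon$-sharp* if, respectively,
$$\Pr\big[\|\theta^\circ_{\rm new}-\bar\theta^\circ\|_D\le\hat R\big]\ge\gamma
\qquad\text{and}\qquad
\Pr\big[\hat R\le q_{\gamma+\alpha}\big]\ge1-\alpha$$
for every population satisfying Assumption 1.

Validity alone is achieved by $\hat R=2$. Sharpness compares the rule with someone who sees every policy. Below, $C$ and $c$ are positive absolute constants whose values may change, and $\tilde d:=d\log(2d)$.

## 4 Calibrating from trajectories

### 4.1 A distance that controls cones

For $x,y\in X$ define
$$\operatorname{dist}(x,y):=\sup_{\|\theta\|=1}\Big|\sqrt{L_\theta(x)}-\sqrt{L_\theta(y)}\Big|\in[0,1].$$
The next statement is immediate from the definition.

**Proposition 1 (Cone sandwich).** If $\operatorname{dist}(x,y)\le\sqrt\varepsilon/3$, then $K_{\varepsilon/9}(x)\subseteq K_{4\varepsilon/9}(y)\subseteq K_\varepsilon(x)$.

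Regret can be estimated from a single trajectory. Let $g_\theta(s,a):=V^*_\theta(s)-Q^*_\theta(s,a)\ge0$, and let $\ell_\theta$ be the sum of $g_\theta$ along the trajectory.

**Proposition 2 (Summed gaps).** For any policy with behavior $x$,
$$\mathbb E\ell_\theta=L_\theta(x),\qquad \mathbb E\ell_\theta^2\le2\kappa\|\theta\|L_\theta(x).$$
If $\|\theta-\theta'\|\le\Delta$ and $2|\lambda|\kappa\Delta\le1$, then
$$\mathbb E\exp\big(\lambda(\ell_\theta-\ell_{\theta'})-2\lambda^2\kappa\Delta(\ell_\theta+\ell_{\theta'})\big)\le\exp\big(\lambda(L_\theta(x)-L_{\theta'}(x))\big).$$

The first identity is the performance difference lemma [Kakade and Langford, 2002]. The last inequality lets us chain over rewards with no dependence on trajectory length.

**Proposition 3 (Locating one demonstrator).** From $m$ trajectories of any policy with behavior $x$, one can compute $Y\in X$ such that, for each $\zeta\in(0,1)$, with probability at least $1-\zeta$,
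$$\operatorname{dist}(x,Y)\le C\sqrt{\kappa\,(d+\log(1/\zeta))/m}.$$

### 4.2 Signed estimates

**Definition 2.** A *signed estimate* with radius $\delta$ and error $\zeta$ is a randomized map from $m$ trajectories to a pair $(Y,W)\in X\times\mathbb R$ with the following property. For every policy $\pi$, the set function
$$Q_\pi(B):=\mathbb E\big[W\,\mathbf 1\{Y\in B\}\big]$$
is a nonnegative measure of total mass at most 1, and it gives mass at least $1-\zeta$ to $\{y:\operatorname{dist}(x(\pi),y)\le\delta\}$.

Proposition 3 is the case $W=1$, with radius of order $\sqrt{\kappa d/m}$. Allowing negative weights gives radius of order $\tilde d/m$.

**Proposition 4 (Resolution against variance).** Let $\delta,\zeta\in(0,1)$ and $n=\lceil C\tilde d\log(2/\zeta)/\delta\rceil$. For every $m\ge n$ there is a signed estimate with radius $\delta$ and error $\zeta$ that satisfies, for every policy,
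$$\mathbb EW^2\le\exp(120\,\kappa n^2/m).$$

The construction halves the radius repeatedly. Suppose $x$ is within distance $r$ of a known point. On that neighborhood the waves $e^{\mathrm i\langle w,x\rangle}$, over a suitable range of frequencies $w$, are close to bounded polynomials in the regrets $L_\theta(x)$, of degree about $\tilde d/r$. We multiply them by a Gaussian in $w$, take the Fourier transform, and square its modulus. The result is nonnegative, is concentrated near $x$, and is still a polynomial in the regrets. Polynomials in the regrets have unbiased estimators, and Proposition 2 controls their variance. Appendix A gives the details.

### 4.3 From signed scores to containment

Apply a signed estimate with radius $\sqrt\varepsilon/3$ and error $\alpha/5$ to each demonstrator. Then take a quantile of the signed empirical distribution of scores:
$$\hat G(R):=\frac1N\sum_{k=1}^NW_k\,\mathbf 1\{s_{4\varepsilon/9}(Y_k)\le R\},\qquad
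\hat R:=\min\big\{R\ge0:\hat G(R)\ge\gamma+\tfrac35\alpha\big\}. \tag{3}$$
Set $\hat R=2$ if no such $R$ exists.

**Theorem 1 (Sufficient trajectories).** For every finite MDP, unit, center, $\varepsilon\in(0,1]$ and $N\ge(10/\alpha)^8$, a rule of the form (3) is valid and $\varepsilon$-sharp whenever
$$m\ \ge\ C_\alpha\min\Big\{\frac{\kappa d}{\varepsilon},\ \ \frac{\tilde d}{\sqrt\varepsilon}+\frac{\kappa\tilde d^{\,2}}{\varepsilon\log N}\Big\},$$
where $C_\alpha$ depends only on $\alpha$. In particular, $m\ge C_\alpha'\,\kappa\log^2(2d)\,m^\star$ suffices.

The term that remains as $N\to\infty$ does not involve $\kappa$. For large enough populations, $O_\alpha(\tilde d/\sqrt\varepsilon)$ trajectories therefore suffice in the unit $\|\cdot\|_D$ as well, even if rare states carry enormous stakes.

### 4.4 The resulting policy

The radius can be used directly in the robust program of [Source]. For a reference behavior $x_{\rm ref}\in X$, let $\hat x$ maximize
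$$\min\big\{\langle\theta,x-x_{\rm ref}\rangle:\|\theta-\bar\theta^\circ\|_D\le\hat R\big\}$$
over $x\in X$. The choice $x=x_{\rm ref}$ attains zero, so validity gives
$$\Pr\big[\langle\theta_{\rm new},\hat x\rangle\ge\langle\theta_{\rm new},x_{\rm ref}\rangle\big]\ge\gamma .$$
By Proposition 4 of [Source], the program has value zero once $\hat R\ge1$. We call such a radius *vacuous*.

## 5 A matching lower bound

**Theorem 2 (Necessary trajectories).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge3$, $0<\varepsilon\le\varepsilon_0$, $N\ge1$ and $m\le c\,m^\star$. Then there are an MDP with at most $d$ features and $\|\cdot\|_S\le2\|\cdot\|_D$, a center, and a population of exactly optimal deterministic demonstrators such that:

1. every demonstrator has $s_\varepsilon\le1/2$, in the unit $\|\cdot\|_D$ and in the unit $\|\cdot\|_S$;
2. every rule that is valid for all exactly optimal deterministic populations in this MDP returns $\hat R\ge1$ on this population with probability at least $\gamma-3/10$.

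In particular, no valid rule is $\varepsilon$-sharp.

The MDP has about $d$ blocks, and each block offers an action that some rewards penalize. A demonstrator who occasionally takes that action shows that it does not mind the penalty. We choose two distributions of action frequencies, one usually zero and one always positive, that agree on their first $J$ moments. A codeword assigns one of them to each block. To tell the populations apart, an observer needs more than $J$ informative visits in each of order $d$ blocks, all from the same person. Optimizing $J$ gives (1).

Since $s_0\le s_\varepsilon$, letting $\varepsilon\to0$ shows that no fixed number of trajectories matches the exact score $s_0$ in all MDPs. Some tolerance is unavoidable.

**What these results do not show.** The rule (3) is not computationally efficient, and we have not optimized constants. The MDP must be known. The hard MDP has exponentially many actions in $d$ at its first state, and its demonstrators break ties in different ways. If every demonstrator is exactly optimal and has a unique optimal policy, Theorem 1 still applies, but fewer trajectories might suffice.

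## 6 Discussion

For data collection, (1) favors observing each person for longer. In the worst case, more demonstrators reduce the number of trajectories each must supply only after $N$ becomes exponential in $d$. From there the requirement falls like $1/\log N$ until it reaches $d/\sqrt\varepsilon$. With a handful of features the saving may matter. With many features, estimating each cone separately is already optimal.

The polynomial construction uses only the convexity of $X$. It therefore gives a Jackson-type theorem whose constant is nearly linear in the dimension and uniform over bodies.

**Corollary 1.** Let $X\subset\mathbb R^d$ be any convex body, and define $\operatorname{dist}$ with the unit $\|\cdot\|_D$. For every $n\ge1$, each function on $X$ that is 1-Lipschitz for $\operatorname{dist}$ is uniformly within $Cd\log(2d)/n$ of a polynomial of degree at most $n$.

It remains open whether the logarithms of $d$ are needed, whether the signed rule has an efficient version, and what replaces (1) for populations without ties.

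## A Deferred constructions

**Lemma 1 (Bounded local waves).** Let $u_0\in[0,1]$, $r\in(0,1]$, $\lambda\in\mathbb R$ and $\zeta\in(0,1)$, and put
$$u(L)=\frac{u_0^2-L}{r(u_0+r)}.$$
There is a complex polynomial $p$ of degree at most $C(|\lambda|+\log(2/\zeta))/r$ with $|p|\le1$ on $[0,4]$ and
$$|p(L)-e^{\mathrm i\lambda u(L)}|\le\zeta\qquad\text{for all }L\in[0,1]\text{ with }|\sqrt L-u_0|\le r .$$

*Proof.* Write $L=2-2\cos\varphi$ and $u_0^2=2-2\cos\varphi_0$ with angles in $[0,\pi]$, so that $\sqrt L=2\sin(\varphi/2)$. Put $\Delta=|\sqrt L-u_0|$ and $M=\lceil1/(4r)\rceil$. Define
$$f(t)=\Big|\frac1M\sum_{j=0}^{M-1}e^{\mathrm ijt}\Big|^2,\qquad b=1-\big(1-f(\varphi-\varphi_0)\big)\big(1-f(\varphi+\varphi_0)\big).$$
The function $b$ is even in $\varphi$. It is therefore a polynomial in $L$ of degree at most $2(M-1)\le1/(2r)$, and $0\le b\le1$ on $[0,4]$.

If $L\le1$ and $\Delta\le r$, then $|\varphi-\varphi_0|\le2r$. Since $f(t)\ge1-(M-1)^2t^2/2$, we get $b\ge7/8$ there.

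On all of $[0,4]$, subadditivity of $|\sin|$ gives $|\sin((\varphi\pm\varphi_0)/2)|\ge\Delta/2$. With $f(t)\le(M\sin(t/2))^{-2}$ this yields $b\le\min\{1,128r^2/\Delta^2\}$. Also $|u|\le(\Delta/r)^2+2\Delta/r$. Hence $|u|b\le151$.

Let $k=\lceil3300|\lambda|+\log_2(3/\zeta)\rceil$ and $\omega=\Pr[\mathrm{Bin}(2k,b)\ge k]$, a polynomial of degree at most $2k$ in $b$. Union bounds give $\omega\le(4b)^k$ and $1-\omega\le(4(1-b))^k$. Set $p_0=\omega\sum_{j<k}(\mathrm i\lambda u)^j/j!$. On $[0,4]$,
$$|p_0-\omega e^{\mathrm i\lambda u}|\le(4b)^k\frac{|\lambda u|^k}{k!}\le\Big(\frac{604e|\lambda|}{k}\Big)^k\le2^{-k}.$$
So $p=p_0/(1+2^{-k})$ is bounded by 1 on $[0,4]$ and has degree at most $2k/r$. Where $b\ge7/8$, its error is at most $3\cdot2^{-k}\le\zeta$. ∎

**Lemma 2 (Estimating a polynomial).** Let $p$ be a complex polynomial of degree at most $n\le m$ with $|p|\le1$ on $[0,4]$. There is a function $\hat p$ of $m$ variables with the following property. If $Z_1,\dots,Z_m$ are i.i.d. with mean $L\in[0,1]$ and variance at most $2\kappa L$, then
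$$\mathbb E\hat p=p(L),\qquad \mathbb E|\hat p|^2\le\exp(60\kappa n^2/m).$$

*Proof.* Let $\hat p$ be the unique symmetric multiaffine polynomial with $\hat p(z,\dots,z)=p(z)$. Write $p(z)=\sum_kc_k(z-L)^k$. By uniqueness,
$$\hat p=\sum_kc_k\binom mk^{-1}\sum_{|I|=k}\ \prod_{i\in I}(Z_i-L).$$
The products are orthogonal. Hence $\mathbb E\hat p=p(L)$ and
$$\mathbb E|\hat p|^2\le1+\sum_{k\ge1}|c_k|^2(2\kappa L)^k\binom mk^{-1}.$$
This settles the case $L=0$, so assume $L>0$.

The trigonometric polynomial $p(4\cos^2\varphi)$ has degree at most $2n$ and is bounded by 1 on the real line. By the maximum principle, $|p(v^2)|\le e^{2n|t|}$ for $v=2\cos(a+\mathrm it)$. We claim that $|t|\le|v-\sqrt L|$. If $|\sin a|\ge1/2$, then $|\operatorname{Im}v|\ge|t|$. Otherwise $|\operatorname{Re}v|-1\ge\sqrt3\cosh t-1\ge|t|$.

The principal square root satisfies $|\sqrt z-\sqrt L|\le|z-L|/\sqrt L$. Therefore $|p(z)|\le\exp(2n|z-L|/\sqrt L)$ on $\mathbb C$. Cauchy's estimate on the circle of radius $k\sqrt L/(2n)$ gives $|c_k|\le(2en/(k\sqrt L))^k$. Using $\binom mk\ge(m/k)^k$,
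$$\mathbb E|\hat p|^2\le1+\sum_{k\ge1}\Big(\frac{8e^2\kappa n^2}{km}\Big)^k\le\exp(60\kappa n^2/m).\qquad∎$$

The next lemma uses two standard facts. Let $|\cdot|$ be a norm on $\mathbb R^d$ with dual norm $|\cdot|_*$, and let $g$ be a standard Gaussian vector.

- By the theorem of Figiel and Tomczak-Jaegermann and Pisier's $K$-convexity bound [Pisier, 1989, Chapters 2–3], some invertible $T$ satisfies $\mathbb E|Tg|\cdot\mathbb E|T^{-\top}g|_*\le C\tilde d$.
- By Gaussian concentration, every norm satisfies $\Pr[|g|>t\,\mathbb E|g|]\le2e^{-ct^2}$ for all $t>0$.

**Lemma 3 (Halving the radius).** Let $y\in X$, $r\in(0,1]$, $\zeta\in(0,1)$ and $n=\lceil C\tilde d\log(2/\zeta)/r\rceil$. There are a finite set $E\subset X$ and real polynomials $(q_{y'})_{y'\in E}$ of degree at most $2n$ such that:

1. on $X$, each $q_{y'}\ge0$ and $\sum_{y'}q_{y'}\le1$;
2. if $\operatorname{dist}(x,y)\le r$, the points $y'$ with $\operatorname{dist}(x,y')\le r/2$ have total weight $\sum q_{y'}(x)\ge1-\zeta$;
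3. for each integer $b\ge1$, $2nb$ trajectories of any policy with behavior $x$ give unbiased estimates $\hat q_{y'}$ of $q_{y'}(x)$, with $\mathbb E\big(\sum_{y'}|\hat q_{y'}|\big)^2\le e^{120\kappa n/b}$.

Parts 1 and 2 hold for every convex body $X$.

*Proof.* **A local norm.** For $\|\theta\|=1$ let $\sigma_\theta=r(\sqrt{L_\theta(y)}+r)$, and define
$$|v|=\sup_{\|\theta\|=1}|\langle\theta,v\rangle|/\sigma_\theta .$$
The dual unit ball is the convex hull of the points $\pm\theta/\sigma_\theta$. Note that $\langle\theta,x-x'\rangle=L_\theta(x')-L_\theta(x)$. If $\operatorname{dist}(x,y)\le r$, then $|x-y|\le2$. Under the same condition, for $x'\in X$,
$$|x-x'|\le\tfrac1{10}\ \Longrightarrow\ \operatorname{dist}(x,x')\le r/2. \tag{4}$$
To see this, put $a=\sqrt{L_\theta(x)}$ and $a'=\sqrt{L_\theta(x')}$. Then $|a-a'|(a+a')\le r(a+2r)/10$. If $|a-a'|>r/2$, then $a+a'\ge\max\{a,r/2\}\ge(a+2r)/5$, which contradicts that inequality.

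**Two Gaussians.** Put $\tau=\zeta/10$. Rescaling $T$ in the two facts above gives a covariance $\Gamma\succ0$ and a number $\Lambda\le C\tilde d\log(2/\zeta)$ with
$$\Pr_{z\sim\mathcal N(0,\Gamma)}\big[|z|>\tfrac1{40}\big]\le\tau^2,\qquad \Pr_{w\sim\mathcal N(0,\Gamma^{-1}/4)}\big[|w|_*>\Lambda\big]\le\tau^2 .$$
Let $f$ be the density of the second Gaussian, and let $\mathcal F$ be the unitary Fourier transform with kernel $(2\pi)^{-d/2}e^{-\mathrm i\langle w,z\rangle}$. For $\psi^0_x(w)=\sqrt{f(w)}\,e^{\mathrm i\langle w,x\rangle}$, the function $|\mathcal F\psi_x^0|^2$ is the density of $\mathcal N(x,\Gamma)$.

**Replacing waves by polynomials.** Round each $w$ with $|w|_*\le\Lambda$ measurably to a point $[w]$ of a finite $\tau$-net of that ball in $|\cdot|_*$. By Carathéodory's theorem, each net point has a representation
$$[w]=\sum_{j=1}^{d+1}\lambda_j\theta_j/\sigma_{\theta_j},\qquad \|\theta_j\|=1,\qquad\sum_j|\lambda_j|\le\Lambda .$$
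Let $p_j$ be given by Lemma 1 for $u_0=\sqrt{L_{\theta_j}(y)}$, frequency $\lambda_j$ and accuracy $\tau/(d+1)$. The degrees of these polynomials are bounded by positive integers $n_j$ with $\sum_jn_j\le n$. Define
$$\psi_x(w)=\sqrt{f(w)}\ \mathbf 1\{|w|_*\le\Lambda\}\ e^{\mathrm i\langle w,y\rangle}\prod_jp_j\big(L_{\theta_j}(x)\big).$$
For every $x\in X$ we have $\|\psi_x\|_2\le1$.

If $\operatorname{dist}(x,y)\le r$, the product is within $\tau$ of $e^{\mathrm i\langle[w],x-y\rangle}$. That in turn is within $2\tau$ of $e^{\mathrm i\langle w,x-y\rangle}$. Including the truncated tail gives $\|\psi_x-\psi^0_x\|_2\le4\tau$.

**The weights.** Let $E$ be a finite $\frac1{40}$-net of $X$ in $|\cdot|$. Partition $\mathbb R^d$ into nearest-point cells $A_{y'}$, $y'\in E$, and put
$$q_{y'}(x)=\int_{A_{y'}}|\mathcal F\psi_x|^2 .$$
Each $L_\theta$ is affine in $x$, so $q_{y'}$ is a polynomial of degree at most $2n$. Plancherel's identity gives part 1.

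For part 2, let $B=\{z:|z-x|\le1/40\}$. Then
$$\|\mathbf 1_B\mathcal F\psi_x\|_2\ge\sqrt{1-\tau^2}-4\tau\ge1-5\tau,$$
so $B$ carries mass at least $1-\zeta$. Every cell that meets $B$ has $|y'-x|\le3/40$, and (4) applies.

**Estimation.** Take $nb$ trajectories. For each net point, form disjoint groups of sizes $n_jb$. Estimate the $j$-th factor by applying Lemma 2 to the values of $\ell_{\theta_j}$ in the $j$-th group. Proposition 2 supplies the variance condition. The factors are independent, so the resulting $\hat\psi$ satisfies
$$\mathbb E\hat\psi(w)=\psi_x(w),\qquad\mathbb E|\hat\psi(w)|^2\le f(w)\,e^{60\kappa n/b}.$$
Build an independent copy $\hat\psi'$ from the other $nb$ trajectories, and set
$$\hat q_{y'}=\operatorname{Re}\int_{A_{y'}}\mathcal F\hat\psi\ \overline{\mathcal F\hat\psi'} .$$
This is unbiased. By Cauchy–Schwarz and Plancherel, $\sum_{y'}|\hat q_{y'}|\le\|\hat\psi\|_2\|\hat\psi'\|_2$, which gives part 3. ∎

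## B Proofs

### B.1 Proof of Proposition 2

Let $\mathcal H_t$ be the history up to and including $(s_t,a_t)$. Write $g_t=g_\theta(s_t,a_t)$, with $g_t=0$ after stopping. Telescoping the Bellman equation shows that, before stopping, $\mathbb E[\sum_{j\ge t}g_j\mid\mathcal H_t]$ is the regret of the policy's continuation from $s_t$. It therefore lies in $[0,\|\theta\|_S]$. The same telescoping gives $\mathbb E\ell_\theta=L_\theta(x)$. The second-moment bound now follows from $\ell_\theta^2\le2\sum_tg_t\sum_{j\ge t}g_j$.

For the last claim, let $c_t=g_\theta(s_t,a_t)-g_{\theta'}(s_t,a_t)$ and $u_t=\mathbb E[\sum_{j\ge t}c_j\mid\mathcal H_t]$. Regret is subadditive in the reward, so $|u_t|\le\|\theta-\theta'\|_S\le\kappa\Delta$. In particular $1+\lambda u_t\ge1/2$, and
$$\mathbb E[1+\lambda u_{t+1}\mid\mathcal H_t]=1+\lambda u_t-\lambda c_t\le(1+\lambda u_t)\,e^{-\lambda c_t/(1+\lambda u_t)}\le(1+\lambda u_t)\,e^{-\lambda c_t+2\lambda^2\kappa\Delta|c_t|}.$$
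Hence
$$(1+\lambda u_t)\prod_{j<t}\exp\big(\lambda c_j-2\lambda^2\kappa\Delta|c_j|\big)$$
is a nonnegative supermartingale. Its initial mean is $1+\lambda(L_\theta(x)-L_{\theta'}(x))$, and $u_t=0$ after stopping. Fatou's lemma and $\sum_j|c_j|\le\ell_\theta+\ell_{\theta'}$ finish the proof. ∎

### B.2 Proof of Proposition 3

Write $L_\theta=L_\theta(x)$, let $\hat L_\theta$ be the sample mean of $\ell_\theta$, and put $\mathrm{err}_\theta=\hat L_\theta-L_\theta$. Let $\xi^2=\kappa(d+\log(1/\zeta))/m$.

For $j\ge1$, cover the unit ball of $\|\cdot\|$ by at most $12^{jd}$ closed balls of radius $4^{-j}$. In each of them, intersected with the unit ball, choose a minimizer of $\theta\mapsto L_\theta$ and call it a level-$j$ point. The only level-0 point is $0$. Every level-$j$ point $\theta$ then has a parent $\theta'$ at level $j-1$ with $L_{\theta'}\le L_\theta$ and $\|\theta-\theta'\|\le\Delta_j:=8\cdot4^{-j}$.

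For such a pair, put $a=\sqrt{L_\theta}+\xi$, $t=2^{-j-1}\xi/a$ and $z_j=5j(d+\log(1/\zeta))$. Apply Proposition 2 with $\lambda=\pm t/(2\kappa\Delta_j)$, multiply over the trajectories, and use Markov's inequality. With probability at least $1-2e^{-z_j}$,
$$|\mathrm{err}_\theta-\mathrm{err}_{\theta'}|\le t(\hat L_\theta+\hat L_{\theta'})+\frac{2\kappa\Delta_jz_j}{tm}.$$
Since $\sum_j2\cdot12^{jd}e^{-z_j}\le\zeta$, this holds for all pairs at once with probability at least $1-\zeta$.

Substituting $\hat L_\theta+\hat L_{\theta'}\le2a^2+|\mathrm{err}_\theta|+|\mathrm{err}_{\theta'}|$ gives
$$(1-2^{-j-1})|\mathrm{err}_\theta|\le(1+2^{-j-1})|\mathrm{err}_{\theta'}|+161\,j2^{-j}\xi a .$$
Now induct on $j$, using $\mathrm{err}_0=0$ and $L_{\theta'}\le L_\theta$. The resulting product and series converge, so
$$|\mathrm{err}_\theta|\le C\xi\big(\sqrt{L_\theta}+\xi\big)$$
at every level. By continuity this holds on the whole unit ball. Considering the cases $\sqrt{L_\theta}\ge\xi$ and $\sqrt{L_\theta}<\xi$ gives $|\hat L_\theta^{1/2}-L_\theta^{1/2}|\le C\xi$.

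Let $Y$ minimize $\sup_{\|\theta\|=1}|L_\theta(y)^{1/2}-\hat L_\theta^{1/2}|$ over $y\in X$. The point $x$ is feasible, so $\operatorname{dist}(x,Y)\le2C\xi$. ∎

### B.3 Proof of Proposition 4

Let $J=\lceil\log_2(1/\delta)\rceil$, and start from any fixed point of $X$. It is within distance 1 of $x$. In round $j=0,\dots,J-1$, apply Lemma 3 at each of the finitely many possible current points, with $r_j=2^{-j}$ and $\zeta_j=\zeta4^{j-J}$. The degree parameters $n_j$ satisfy
$$\sum_j2n_j\le C\tilde d\sum_j2^j\big(\log(2/\zeta)+J-j\big)\le n.$$

Each round defines a substochastic matrix whose entries are polynomials in $x$. Their product is a nonnegative measure $Q$ of mass at most 1. By part 2 of the lemma, $Q$ gives mass at least $1-\sum_j\zeta_j\ge1-\zeta$ to points within distance $2^{-J}\le\delta$ of $x$.

Let $b=\lfloor m/n\rfloor\ge m/(2n)$. Estimate the matrix of round $j$ by $\hat q^{(j)}$, using $2n_jb$ fresh trajectories. By independence across rounds, the product $\hat Q$ of the estimated matrices has mean $Q$. For a row vector $v$ independent of round $j$, Minkowski's inequality and part 3 give
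$$\mathbb E\big[\|v\hat q^{(j)}\|_1^2\mid v\big]\le\|v\|_1^2\,e^{120\kappa n_j/b}.$$
Hence $\mathbb E\|\hat Q\|_1^2\le e^{60\kappa n/b}\le e^{120\kappa n^2/m}$.

Draw $Y$ from $|\hat Q|/\|\hat Q\|_1$ and set $W=\|\hat Q\|_1\operatorname{sign}\hat Q(Y)$. If $\hat Q=0$, take $W=0$ and any $Y$. Then $Q_\pi=Q$. ∎

### B.4 Proof of Theorem 1

Put $\zeta=\alpha/5$ and $\delta=\sqrt\varepsilon/3$. If the minimum in the theorem is its first term, use Proposition 3 with $W=1$. Otherwise $m\ge n$ and $m\ge240\kappa n^2/\log N$, and we use Proposition 4. In both cases $\mathbb EW^2\le\sqrt N$.

Let $G=\mathbb E\hat G$. For a demonstrator $(\theta,\pi)$ with behavior $x$, Proposition 1 shows that every $y$ within distance $\delta$ of $x$ satisfies
$$\|\theta^\circ-\bar\theta^\circ\|_D\le s_{4\varepsilon/9}(y)\le s_\varepsilon(x).$$
These points have $Q_\pi$-mass at least $1-\zeta$, and $Q_\pi$ is nonnegative with total mass at most 1. Averaging over the population gives, for all $R\ge0$,
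$$\Pr[s_\varepsilon(x)\le R]-\zeta\ \le\ G(R)\ \le\ \Pr\big[\|\theta^\circ-\bar\theta^\circ\|_D\le R\big]+\zeta. \tag{5}$$

Next symmetrize $\hat G-G$ with independent random signs, and condition on the pairs $(Y_k,W_k)$. After sorting by score, the supremum over $R$ is at most a maximum of partial sums. Doob's $L^2$ inequality gives
$$\mathbb E\sup_R|\hat G(R)-G(R)|\le4\sqrt{\mathbb EW^2/N}\le4N^{-1/4}\le\zeta^2 .$$
So $\sup_R|\hat G-G|\le\zeta$ with probability at least $1-\zeta$.

On that event, the left side of (5) gives $\hat G(q_{\gamma+\alpha})\ge\gamma+3\zeta$. Hence $\hat R\le q_{\gamma+\alpha}$, which is sharpness. On the same event, the right side of (5) shows that $\hat R$ covers a fresh reward with conditional probability at least $\gamma+\zeta$. The overall coverage is at least $(1-\zeta)(\gamma+\zeta)\ge\gamma$.

The last claim of the theorem follows by using the first term when $\log N\le d$ and the second otherwise. ∎

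### B.5 Proof of Theorem 2

Set $\varepsilon_0=10^{-8}$, $\varepsilon'=10^5\varepsilon$, $h=\lfloor(d-1)/2\rfloor$ and $k=2h$. Let
$$J_{\max}=\lfloor(1000\varepsilon')^{-1/2}\rfloor\ge1,\qquad J=\min\big\{J_{\max},\lceil20\log(10N)/h\rceil\big\},\qquad \Lambda=500\varepsilon'J^2\le\tfrac12 .$$
Both terms of $m^\star$ are at most $Ch/(\varepsilon J)$. We may therefore assume
$$m\le c'h/(\varepsilon J) \tag{6}$$
for an absolute constant $c'$ as small as we need.

**Matching moments.** Put $a=1/(500J^2)$. For polynomials of degree at most $J$, Markov's inequality $\|p'\|_{[0,1]}\le2J^2\|p\|_{[0,1]}$ gives $|p(0)|\le1.005\,\|p\|_{[a,1]}$. By the Hahn–Banach and Riesz theorems, evaluation at 0 is represented on these polynomials by a signed measure $\nu^+-\nu^-$ on $[a,1]$ of total variation at most $1.005$.

Testing constants shows that $|\nu^+|=1+|\nu^-|\le1.0025$. Thus
$$\nu_{\rm busy}=\nu^+/|\nu^+|,\qquad\nu_{\rm quiet}=(\delta_0+\nu^-)/|\nu^+|$$
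are probability measures with the same first $J$ moments. The first is supported on $[a,1]$. The second gives mass at least $399/400$ to 0.

**Two cosets.** At most $2^{0.29h}$ words of $\mathbb F_2^h$ have weight at most $h/20$. Let $\mathcal C_0$ be the span of $\lfloor h/2\rfloor$ uniformly random words. A fixed nonzero word is orthogonal to $\mathcal C_0$ with probability $2^{-\lfloor h/2\rfloor}$. We can therefore fix $\mathcal C_0$ so that its dual has no nonzero word of weight at most $h/20$. This is automatic for $h<20$ and follows from a union bound otherwise.

Since $2^{h/2}2^{0.29h}<2^h$, some coset $\mathcal C_1$ is at Hamming distance more than $h/20$ from $\mathcal C_0$. In a uniformly random word of either coset, any set of at most $h/20$ bits is uniformly distributed.

For a word $w$, let $B(w)=\{2j-1+w_j:j\le h\}\subset[k]$. Let $\mathcal T=\{[k]\setminus B(w):w\in\mathcal C_0\}$. Then $|T|=h$ for all $T\in\mathcal T$, and
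$$|B(w)\cap T|>h/20\qquad(w\in\mathcal C_1,\ T\in\mathcal T). \tag{7}$$

**The MDP.** The discount is $1/2$. Rewards are $\theta=(v_0,v)\in\mathbb R\times\mathbb R^k$, and the center is $\bar\theta=(1,0)$. At the initial state the agent either *exits* or *enters*. The exit actions have features
$$(-1,0),\qquad(0,-\mathbf e_i),\qquad\big(0,\ \mathbf e_i-\tfrac{80}k\mathbf 1_T\big)\qquad(i\in[k],\ T\in\mathcal T).$$
Entering has feature 0 and leads to a uniformly random block state $i\in[k]$. There the agent either *stays*, with feature 0, or *deviates*, with feature $(0,-2\mathbf e_i)$. Exits and block actions lead to an absorbing state with feature 0.

A policy that enters and deviates with probabilities $p_i$ has value $-\frac1k\sum_iv_ip_i$. Comparing exits with the policy that enters and stays gives $\|\theta\|_D\ge\max\{|v_0|,\|v\|_\infty\}$. The span at block $i$ is $2|v_i|$, so $\|\cdot\|_S\le2\|\cdot\|_D$. Also $\|\bar\theta\|_D=1$.

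**The populations.** In population $b\in\{0,1\}$, a demonstrator draws $w$ uniformly from $\mathcal C_b$. It then draws independent $z_i$, from $\nu_{\rm quiet}$ for $i\in B(w)$ and from $\nu_{\rm busy}$ otherwise. It enters, and it deviates at block $i$ with probability $p_i=\Lambda z_i$. We make these policies deterministic at the end.

In population 0 every reward is $\bar\theta$, for which all entering policies are optimal.

In population 1, let $I=\{i\in B(w):p_i=0\}$. By Markov's inequality, $|B(w)\setminus I|\le h/40$ with probability at least $9/10$. In that case assign the reward $(0,\mathbf 1_I)$, and otherwise assign $\bar\theta$. In the first case (7) gives $\frac{80}k|I\cap T|\ge1$ for every $T\in\mathcal T$. So no policy has positive value, and the demonstrator, whose value is 0, is optimal.

The exit $(-1,0)$ and the policy that enters and stays have equal values under $(0,\mathbf 1_I)$. Their values under $\bar\theta$ differ by 1. Hence in population 1,
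$$\Pr\big[\|\theta^\circ-\bar\theta\|_D\ge1\big]\ge9/10. \tag{8}$$

**Population 0 has small scores.** Its demonstrators have all $p_i\le1/2$, and $p_i\ge\varepsilon'$ on some $T\in\mathcal T$. Let $\theta\in K_\varepsilon(x)$ with $\|\theta\|_D=1$. In either unit, $L_\theta(x)\le2\varepsilon$. Comparing with the best entering policy gives
$$\frac1k\sum_i\big(v_i^+p_i+v_i^-(1-p_i)\big)\le2\varepsilon .$$
It follows that $\frac1k\sum_{i\in T}v_i\le2\varepsilon/\varepsilon'$, and that the demonstrator's value is at most $2\varepsilon$. Every exit therefore has value at most $4\varepsilon$. The three kinds of exit give
$$v_0\ge-4\varepsilon,\qquad-4\varepsilon\le v_i\le4\varepsilon+160\,\varepsilon/\varepsilon' .$$
Every policy's value under $(0,v)$ is at most $41\|v\|_\infty$ in absolute value. Thus
$$\|(0,v)\|_D\le82\cdot164\,\varepsilon/\varepsilon'<1/4 .$$
By the triangle inequality, $\big||v_0|-1\big|\le1/4$. Since $v_0\ge-4\varepsilon$, this means $|v_0-1|\le1/4$. Hence $\|\theta-\bar\theta\|_D\le1/2$, which proves part 1.

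**The data are indistinguishable.** Generate each visit to a block as follows. With probability $\Lambda$ the visit is *active*, and the demonstrator deviates with probability $z_i$. At an inactive visit it stays. Reveal the activity flags as well as the trajectories.

The trajectory lengths, visited blocks and flags are independent of $(w,z)$, and we condition on them. Given $w$, the blocks are independent. In a block with at most $J$ active visits, the law of the actions depends only on the first $J$ moments of $z_i$, so it does not depend on $w$.

Put $u=Jh/20$. If there are at most $u$ active visits in total, then at most $h/20$ blocks have more than $J$. The actions then depend on at most $h/20$ bits of $w$, and these bits are uniform in both populations. The total variation distance between the two complete data sets is therefore at most
$$N\,\Pr[\mathrm{Bin}(m,\Lambda/2)>u].$$

If $J=J_{\max}$, then $1/\varepsilon\le CJ^2$. So (6) gives $m\le u$, and the distance is zero. Otherwise $u\ge\log(10N)$, and (6) gives $m\Lambda/2\le u/e^2$. The Chernoff bound then makes the distance at most $Ne^{-u}\le1/10$.

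**Deterministic policies.** Replace each block state by $M$ equally likely copies, with $M$ even. Each demonstrator chooses, once, a uniformly random set of $\lceil Mp_i\rceil$ copies of block $i$ on which to deviate. This preserves $X$, both norms, and each of the conditions $p_i=0$, $p_i\ge\varepsilon'$ and $p_i\le1/2$. It therefore preserves optimality, (8) and part 1.

For each population, the data are within total variation $O(Nm^2/M)$ of the data above with independent uniform copy labels attached. This bound accounts for repeated copies, rounding, and sampling without replacement. For large $M$, the two data laws are thus within $1/5$ of each other.

Finally, validity on population 1 and (8) force $\Pr_1[\hat R\ge1]\ge\gamma-1/10$. Hence $\Pr_0[\hat R\ge1]\ge\gamma-3/10$, which is part 2. This probability exceeds $\alpha$ while $q_{\gamma+\alpha}\le1/2$, so the rule is not $\varepsilon$-sharp. ∎

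### B.6 Proof of Corollary 1

Use the polynomial matrices of B.3 with $\zeta_j=4^{j-J}$. In round $j$, return to the current point any missing mass and any mass that would move farther than $2r_j$. The matrices become stochastic and remain polynomial. Successful steps move at most $3r_j/2$, so they are unaffected.

The first failure occurs in round $j$ with probability at most $\zeta_j$. In that case the final point is within $r_j+\sum_{i\ge j}2r_i\le5r_j$ of $x$. The expected final distance is therefore at most
$$2^{-J}+5\sum_{j<J}2^{-j}4^{j-J}\le6\cdot2^{-J}.$$
The expectation of a 1-Lipschitz function at the final point is a polynomial in $x$ of degree at most $C\tilde d\,2^J$, and it is within $6\cdot2^{-J}$ of that function. Take the largest $J$ that degree $n$ allows. If no $J\ge1$ is allowed, a constant approximates well enough, since $\operatorname{dist}\le1$. ∎
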